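# One table, several splits: nested maximally balanced designs for group testing

Claude

*Autonomous unpublished manuscript*

## Abstract

HYPER assigns each individual to q of m pools by reading down a list. The resulting design is maximally balanced wherever the reading stops, but each value of q has its own list. Here we ask whether a single table can serve several values of q, so that its first n rows and first q columns form a maximally balanced design for every n. We show that such a table exists for q = 1, 2, 3 when m = 6 and for all sufficiently large m. More generally, for a fixed set of values of q and large m, a table exists if and only if its first m rows can be filled. A linear program then decides which sets can be served for infinitely many m. This is possible if each value is at least twice the previous one, and impossible if three values a < b < c satisfy b/a + c/b < 3. Finally, for fixed Q ≥ 2 and large m, one table can balance the pool combinations for all q ≤ Q while keeping pool sizes within O(log Q) of each other, and this order is optimal. The existence proofs use Keevash's decomposition theorem and give no practical bound on m.

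## Introduction

Pooled testing saves tests by combining samples, an idea that goes back to Dorfman¹. The best way to pool depends on the prevalence and on the available resources², so a laboratory may need to change its design repeatedly. Hong et al.³ proposed HYPER with this need in mind. It splits each of n individuals into q of m pools, using both the pools and the $\binom mq$ pool combinations as evenly as possible. When q divides m, Baranyai's theorem⁴ supplies one list of assignments that achieves this for every n. However, the most effective q also varies with the conditions³, and changing q means changing the list.

Work on hypergraph factorization, including recent progress on efficient constructions⁵, dense hypergraphs⁶ and wreath decompositions⁷, treats one value of q at a time. Keevash's complete resolutions⁸ nest designs of different strengths, but their blocks all have the same size. Nestings of block designs⁹ add a point to each block, but do not order the blocks.

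The closest earlier work comes from fair division. Adams and Segal-Halevi¹⁰ study m × m arrays in which every top-left corner contains every symbol sufficiently often. This is a one-sided version of pool balance, with no condition on combinations. They show that it already fails in the first four columns when m ≥ 12 is a multiple of six, so no table serves q = 1, 2, 3, 4 for those m. A continuous relative is the Steinhaus problem¹¹, which asks for a sequence whose first q points lie in different q-ths of the unit interval for each q.

We study tables that meet all the balance conditions of HYPER, for every n and for several q at once. The main difficulty is that the same rows must run repeatedly through all subsets of each chosen size, with periods that generally do not divide one another. Our main result is that, for large m, this creates no obstruction beyond those visible in the first m rows.

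## Results

**Pooling tables:** A pooling table gives each individual an ordered list of Q distinct pools. To test n individuals with q splits, one uses its top-left n × q corner. A *menu* is a finite set S of values of q. The table *serves* S if the corner is maximally balanced for every n ≥ 1 and every q ∈ S.

For example, the following table with m = 6 pools serves {1, 2, 3} when it is repeated with period 60.

| Individuals | Pools, in order of use |
|---|---|
| 1–12 | ABE DCF EFB CAD BEC FDA BFA CED ADB FCE EAC DBF |
| 13–24 | AFC DEB BCA FDE EAD CBF FEA DCB ABC EDF CAD BFE |
| 25–36 | BEA CFD ADF ECB FAE DBC EBD CAF FDB AEC DCE BFA |
| 37–48 | BCF DAE FEC ABD EDB CFA DBC FAE CEF BDA EFB ACD |
| 49–60 | EBC FAD CDF AEB DFE BCA CEA BFD DAE FCB EDC ABF |

To check it, keep the first q letters of each entry. Each successive group of 6/q individuals then uses every pool once, and each successive group of $\binom 6q$ individuals uses every combination once.

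**The first m rows decide:** For any fixed menu and all sufficiently large m, a table exists if and only if some array with m rows is maximally balanced for all n ≤ m and q ∈ S (Theorem 1 in Supplementary Methods). No divisibility condition on m is needed. As a consequence, every menu {1, a, b} is served for all sufficiently large m (Theorem 3). This includes {1, 2, 3}, the range used by HYPER.

**Which menus can be served:** Call a menu *feasible* if it is served for infinitely many m. Feasibility is equivalent to a randomized Steinhaus problem, which is a finite linear program (Theorem 4). A menu is feasible if each value is at least twice the previous one. Conversely, any three values a < b < c in a feasible menu satisfy

$$\frac ba+\frac cb\ge 3 \tag{1}$$

(Theorem 5). Hence {1, 2, 3} is the only feasible menu of three consecutive integers, and the largest feasible subset of {1, …, Q} has between log₂ Q and 2 log₂ Q + 2 elements.

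**The cost of allowing every q up to Q:** Longer ranges become possible if pool sizes may differ by more than one. For fixed Q ≥ 2 and all sufficiently large m, one table has balanced combinations in every corner, with pool sizes differing by O(log Q). No table with m ≥ Q does better in order of magnitude (Theorem 6). The lower bound is one-sided, so it also answers Open Question 1 of Adams and Segal-Halevi¹⁰ in the negative.

## Discussion

For large m, the flexibility of HYPER in the batch size extends to the number of splits over the whole range q ≤ 3, with no loss of balance. For longer ranges, the necessary loss grows only logarithmically.

These are existence results. Their thresholds on m are far beyond laboratory sizes, and the only explicit table given here has six pools. We do not know whether {1, 2, 3} can be served for every m ≥ 3. Direct constructions for m = 12, 24 and 48 would be useful, as would a closed-form description of the feasible menus.

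## Supplementary Methods

### Pooling tables

**Definition 1.** A *table* is an infinite sequence of rows, each consisting of Q distinct elements of [m] = {1, …, m}, called pools. The *q-set* of a row is the set of its first q entries. The n × q corner has

- *balanced pools* if every pool occurs in it ⌊nq/m⌋ or ⌈nq/m⌉ times;
- *balanced combinations* if the multiplicities of any two q-subsets of [m] among its q-sets differ by at most one.

A corner with both properties is *maximally balanced*, in agreement with Definition 1 of Hong et al.³

Throughout, Q = max S and $N_q=\binom mq$. For q ∈ S, divide the rows into successive *q-blocks* of $N_q$ rows. The combinations are balanced for every n exactly when each q-block lists every q-set once. The successive groups of m rows are called *pages*, so a 1-block is a page.

### Reduction to the first m rows

In an array with m rows, the *junction rows* are the rows ⌈im/q⌉ for which q ∈ S, 0 < i < q and im/q is not an integer.

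**Theorem 1.** *For every menu S there is m₀ such that the following are equivalent for m ≥ m₀.*

1. *Some table serves S.*
2. *Some m × Q array, with distinct entries in each row, has maximally balanced n × q corners for all n ≤ m and q ∈ S.*
3. *Some m × Q array, with distinct entries in each row, has balanced pools in these corners, and its junction rows have distinct q-sets for each q ∈ S.*

We build the table from copies of the small array, which we first divide into pieces that can be shuffled.

**Definition 2.** A *K-template* is an m × Q array whose columns are permutations of [m], with its rows divided into at most K intervals, called *windows*, such that:

- no pool occurs twice in a window;
- each window is a single row or is *long*, meaning that it has at least m/K rows;
- the single-row windows have distinct q-sets for each q ∈ S.

A *rearrangement* of a template relabels the pools by a permutation and then permutes the entries of each column within each window.

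**Proposition 2.** *Fix K and a menu S containing 1. Let m be sufficiently large, and put L = m(m−1)⋯(m−Q+1). Suppose each page in rows 1, …, L is given a K-template, such that:*

*(A) all pages that are not cut by a block boundary have the same template;*

*(B) if a q-block ends after row n of a page, then a window of its template ends there, and all pools occur equally often in the n × q corner of that template.*

*Then the templates can be rearranged so that, for each q ∈ S, every q-block in these L rows lists every q-set once.*

Each $N_q$ divides L, so repeating these L rows gives a table with balanced combinations for all n and all q ∈ S.

*Proof of Theorem 1.* Clearly 1 implies 2. Also 2 implies 3, because m ≤ N_q. Assume 3.

For consecutive elements a < b of {0} ∪ S, columns a+1, …, b contain every pool exactly b − a times. By König's edge-colouring theorem, we can reorder these entries within rows so that each column is a permutation. This changes no q-set with q ∈ S, and it allows us to add 1 to S.

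Cut the array after rows ⌊im/q⌋ and ⌈im/q⌉, for all q ∈ S and 0 < i < q. Distinct fractions i/q differ by at least 1/Q². Thus the windows are the junction rows and some intervals of at least m/(2Q²) rows.

For each long window and each q ∈ S, there is an i such that i − 1 ≤ nq/m ≤ i at both ends of the window. At both ends, all pool counts in the first q columns therefore lie in {i−1, i}. Taking q = Q shows that no pool repeats in the window, so we have a 2Q²-template. Moreover, every rearrangement still has balanced pools, since the counts inside a window lie between those at its ends.

Give this template to every page. If a q-block ends after row n of a page, then nq/m is an integer, because $qN_q/m=\binom{m-1}{q-1}$. Hence (B) holds. Proposition 2 now gives balanced combinations. The pools are balanced as well, since each complete page uses all pools equally often. □

### Rearranging the templates

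We use the partite decomposition theorem for coloured hypergraphs of Keevash (Sections 5 and 7 of ref. 12, based on ref. 8).

Consider edge-coloured r-uniform hypergraphs whose vertices are divided into t parts. The *index* of a vertex set lists its number of vertices in each part. Each colour has a prescribed index, shared by all edges of that colour. In the host hypergraph G, an r-set may be an edge in several colours. For a vertex set e, let deg_G(e) be the vector that counts the edges of each colour containing e. Embeddings must preserve parts and colours.

**Theorem (Keevash).** *For each v there is s with the following property. Let 𝓗 be a finite family of such hypergraphs on a common partitioned set of v > r vertices, and let η > 0. There is ε > 0 such that, for all sufficiently large m, the coloured edges of G can be partitioned into copies of members of 𝓗, provided that the parts of G have sizes between m/(2v) and m and the following hold.*

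- *(Divisibility) Each deg_G(e) is an integer combination of vectors deg_H(f), where H ∈ 𝓗 and f has the same index as e.*
- *(Regularity) The embeddings of members of 𝓗 in G can be given weights between $\eta m^{r-v}$ and $\eta^{-1}m^{r-v}$ so that every coloured edge has total weight 1 ± ε.*
- *(Extendability) Choose a part V of G and at most s distinct (r−1)-sets eᵢ. For each eᵢ, choose a colour whose index is that of eᵢ together with a new vertex of V. Then at least ηm vertices z ∈ V make every eᵢ ∪ {z} an edge of its chosen colour.*

This is the case of a complete partite complex with constant densities. We have stated extendability for one vertex at a time. Keevash's version, for extensions of bounded size, follows by adding the vertices in turn. The indexing of blocks by auxiliary vertices below is adapted from his construction of complete resolutions⁸.

We also use a standard tail bound. Suppose ξ₁, ξ₂, … take values in {0, 1}, and the conditional mean of ξᵢ given the past is at most a constant pᵢ. Then

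$$P\Big(\sum\xi_i\ge u\Big)\le 2^{-u}\qquad\text{for } u\ge 6\sum p_i. \tag{2}$$

We write "polylog" for a quantity bounded by a fixed power of log m. By (2), polynomially many sums with polylog Σpᵢ are all polylog, with probability 1 − o(1). Constants in the next proof depend only on S and K.

*Proof of Proposition 2.* The plan is to fill in advance the few rows that disturb the nesting of the blocks, and then to complete the rest by Keevash's theorem.

**Step 1: a forest of blocks.** For consecutive a < b in S, let $Y_{a+1},\dots,Y_b$ be new disjoint sets, each of size

$$\nu=\big\lfloor (N_b/N_a-Q-2)^{1/(b-a)}\big\rfloor .$$

Then m/(2b) ≤ ν ≤ m and $\nu^{b-a}=N_b/N_a-O(m^{b-a-1})$.

In each b-block, choose $\nu^{b-a}$ whole a-blocks as its *children*, and label them by $Y_{a+1}\times\dots\times Y_b$. When a = 1, choose only uncut pages. This is possible because a b-block contains at least $N_b/N_a-2$ whole a-blocks and at most Q boundaries of larger blocks. Only $O(m^{b-a-1})$ of the a-blocks that meet a given b-block are not its children.

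We obtain a forest whose leaves are the pages. If the root of a tree is an r-block, we say that the tree and its pages have *height* r. The q-blocks of this tree are labelled by $(y_{q+1},\dots,y_r)$. A *line* is a set of these q-blocks obtained by varying one coordinate. Every q-block has $(1-o(1))N_q/m$ descendant pages. By (A), all pages of height greater than 1 have the same template.

Call a row *pinned* if it is a single-row window, and *free* otherwise. Call it *q-early* if it is pinned or its page has height less than q. In a q-block, the rows that are not q-early are exactly the free rows of its descendant pages.

**Step 2: the pinned rows.** Fix U ⊂ [m] of size ⌈m/log m⌉. Process the pages in order, and relabel the at most KQ symbols in the pinned rows of each page by an injection into U. Choose it uniformly among the injections for which no pinned row repeats the q-set of an earlier pinned row in the same q-block, for any q ∈ S with q ≥ 2. Pinned rows of the same page have distinct q-sets by Definition 2.

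A q-block has $O(m^{q-1})=o(|U|^q)$ pinned rows, so a fraction 1 − o(1) of all injections is allowed. Given the past, a pinned row thus receives a specified q-set with probability $O(|U|^{-q})$. Likewise, a specified pool enters the pinned rows of the page with probability O(1/|U|). A line of q-blocks meets $O(m^q)$ pages. By (2), we can fix the injections so that:

(P) Each q-set belongs to a pinned row in only polylog blocks of any line of q-blocks. Each pool occurs in a pinned row in only polylog pages of any line of pages.

**Step 3: the relabellings.** Complete the injections to permutations of [m], uniformly and independently. Let $C_{j,w}(y)$ be the set of pools in column j of the long window w of page y. We call these sets *classes*. Write $\ell_w$ for the length of w, so that $\ell_w\ge m/K$ and $\sum_w\ell_w=m-O(1)$.

Take boundedly many distinct pools that avoid the pinned rows of a page. They fall in prescribed classes of that page with probability (1 + o(1)) times the product of the corresponding ratios $\ell_w/m$. By (P), the pages in which one of the pools is pinned form a negligible fraction of any line.

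Let s be large enough for Keevash's theorem with any v ≤ 2Q. Binomial and hypergeometric concentration, with a union bound over polynomially many events, let us fix the relabellings so that the following hold for some constant η > 0, in every tree of height greater than 1.

(R1) Any s or fewer classes, taken from distinct pages, have at least 2ηm pools in common.

(R2) Take at most s distinct pairs, each consisting of a pool and a line of pages in direction j, and prescribe a column and a long window for each pair. For at least 2ηm values z ∈ Y_j, each pool lies in its prescribed class in the page of its line with y_j = z.

(R3) For each q-block with q ≥ 2, each long window w and all distinct pools x₁, …, x_q, the number of descendant pages y with $x_j\in C_{j,w}(y)$ for all j ≤ q is $(1+o(1))(\ell_w/m)^qN_q/m$.

In (R2), different values of z involve disjoint sets of pages, which gives the required independence.

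**Step 4: the early rows.** We now order the classes, in one stage for each b ∈ S. At the end of stage b, the first b columns of all pages of height at most b will be fixed. In each b-block, the rows of those pages and the pinned rows will have distinct b-sets. Stage 1 is arbitrary.

Let a < b be consecutive in S. Stage b first extends the free b-early rows from a columns to b columns. We claim that this can be done so that the b-early rows of each b-block have distinct b-sets, and:

(E1) In each b-block, each (b−1)-set lies in the b-sets of only polylog free b-early rows.

(E2) In each line of b-blocks, each b-set belongs to only polylog free b-early rows.

Fix a b-block I and an a-set A, and count the free b-early rows of I with a-set A. By the previous stage, each a-block contains at most one. Hence the a-blocks that are not children of I contribute $O(m^{b-a-1})$.

A free b-early row in a child of I must be a-early, since the descendants of that child have height at least b. There are no such rows when a = 1. Otherwise, the children split into $O(m^{b-a-1})$ lines, and (E2) for a applies to each. The total count is therefore at most $m^{b-a-1}$ times polylog.

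Order columns a+1, …, b−1 of the windows concerned uniformly and independently. A row can acquire a given (b−1)-set only if that set contains its a-set, and then does so with probability $O(m^{-(b-a-1)})$. At most one row of a window can acquire it. By (2), we can fix these columns so that, in each b-block, each (b−1)-set belongs to at most M free b-early rows, where M is polylog.

Fill column b one window at a time. By (B), each window lies in a single b-block. For a window of length ℓ, consider the bipartite graph between its rows and the pools of its class in column b. Forbid a pair if the resulting b-set lies in U, or has already been given to a free row of the same b-block.

Stop if some vertex has more than ℓ/4 forbidden partners. Otherwise, repeated use of Hall's theorem gives ⌊ℓ/4⌋ disjoint perfect matchings of allowed pairs, and we use one chosen uniformly. Given the past, a row receives a specified pool with probability O(1/m).

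Consider any fixed family of at most m pairs (b-block, b-set) whose sets all share a pool. A window realizes at most one member of the family, since its rows are disjoint. Each member can be realized by at most bM rows. Thus (2) applies with Σpᵢ = O(M). With probability 1 − o(1), only polylog members are realized in each of the following polynomially many families:

1. the b-sets containing a given (b−1)-set, in a given block;
2. a given b-set, in the blocks of a given line;
3. the b-sets obtained by adding a given pool of a window's class in column b to the (b−1)-sets of its rows, in the block of that window.

On this event, families 1 and 3 show that no vertex ever has more than |U| + polylog < ℓ/4 forbidden partners. Hence the process does not stop. Families 1 and 2 give (E1) and (E2). The new b-sets differ from those of the pinned rows, which lie in U. This proves the claim.

**Step 5: completing a tree.** To finish stage b, put r = b and consider a tree of height r. Let q range over the elements of S with 2 ≤ q ≤ r. Call a q-set *available* in a q-block if it is not the q-set of a q-early row of that block. Steps 2 and 4 give:

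(AV) In any q-block, each (q−1)-set lies in o(m) unavailable sets. In any line of q-blocks, each q-set is unavailable in o(m) blocks.

Define an r-uniform hypergraph G on the parts [m], Y₂, …, Y_r, with two kinds of edges:

- $\{x,y_2,\dots,y_r\}$ has colour (j, w) whenever j ≤ r and $x\in C_{j,w}(y_2,\dots,y_r)$;
- $A\cup\{y_{q+1},\dots,y_r\}$ has colour q whenever A is available in the q-block $(y_{q+1},\dots,y_r)$.

For each long window w, let $H_w$ have vertices α₁, …, α_r in the first part and β₂, …, β_r in the other parts. Its edges are $\{\alpha_j,\beta_2,\dots,\beta_r\}$ in colour (j, w) for each j, and $\{\alpha_1,\dots,\alpha_q,\beta_{q+1},\dots,\beta_r\}$ in colour q for each q.

A copy of $H_w$ specifies a page and the first r entries of a row for its window w. A decomposition of G uses each element of each of these classes once, and each available set once. It therefore fills the first r columns of the tree and completes all of its blocks. We check Keevash's conditions with v = 2r − 1.

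*Extendability.* The constraints in colours (j, w) leave at least 2ηm vertices, by (R1) and (R2). By (AV), the constraints in colours q remove o(m) of them.

*Regularity.* Give each embedding of $H_w$ the weight $\ell_w^{1-r}$, which has order $m^{r-v}$. By (AV), an edge of colour (j, w) lies in $(1-o(1))\ell_w^{r-1}$ embeddings.

An embedding containing a given edge of colour q consists of a window w, an ordering of the q-set, a page counted in (R3), and r − q further pools. By (AV), the other availability conditions exclude a fraction o(1) of these choices. Here we vary the page for sets smaller than q, and the last pool for larger sets. The total weight is

$$(1+o(1))\sum_w q!\Big(\frac{\ell_w}{m}\Big)^q\frac{N_q}{m}\,\ell_w^{\,r-q}\,\ell_w^{\,1-r}=(1+o(1))\sum_w\frac{\ell_w}{m}=1+o(1).$$

*Divisibility.* A set of nonzero degree has the form $e=E\cup\{y_j:j\in J\}$ with E ⊂ [m]. It can lie in an edge of colour q only if |E| ≤ q < min J, where min ∅ = ∞. Write $\beta_J=\{\beta_j:j\in J\}$.

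If |E| = u ≥ 2, only the colours q occur. For u ≤ k ≤ r, the degree vector of $\{\alpha_1,\dots,\alpha_{u-1},\alpha_k\}\cup\beta_J$ is the indicator of the colours q with k ≤ q < min J. These vectors generate all integer vectors on the possible colours.

If E = {x}, let $n_{j,w}$ be the degree of e in colour (j, w). By (B), the pool x occurs $\binom{m-1}{q-1}$ times in the first q columns of any q-block. Each occurrence in a q-early row makes a different q-set through x unavailable. So the number of available sets through x equals the number of occurrences of x in the first q columns of the other rows.

For q < min J, sum this identity over the q-blocks of the tree whose labels agree with e. The degree of e in colour q is then $\sum_{j\le q}\sum_w n_{j,w}$, and hence

$$\deg_G(e)=\sum_{j,w}n_{j,w}\deg_{H_w}(\{\alpha_j\}\cup\beta_J).$$

If E = ∅, let p be the number of pages of the tree whose labels agree with e. Each q-block has as many available sets as rows that are not q-early. Hence $\deg_G(e)=\sum_w p\,\ell_w\deg_{H_w}(\beta_J)$.

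Keevash's theorem now completes every tree of height b, which ends stage b. After stage Q all entries are fixed. Every block belongs to a tree, so every block is complete. □

### Menus of the form {1, a, b}

**Theorem 3.** *For fixed 1 < a < b, the menu {1, a, b} is served for all sufficiently large m.*

*Proof of Theorem 3.* The proof of Theorem 1 adds 1 to any menu, so it suffices to verify condition 3 for S = {a, b}. Read the first q columns row by row, and divide the resulting string into q *rounds* of length m. The pools are balanced if every round is a permutation.

For q = a, put the pool p + κ⌈p/m⌉ mod m in position p, where κ = 2a + 1. Each round is a permutation. If positions p < p′ hold the same pool, then

$$p'-p=km-\kappa d\quad\text{for some integers } k\ge1 \text{ and } 1\le d<a. \tag{3}$$

Every position in a junction row is within a of a multiple of m/b. Since 2a < κd < κa, equation (3) shows that these positions hold distinct pools when m is large. It also shows that two occurrences of a pool are at least m/a − O(1) > m/b + 1 rows apart. They therefore fall in different rounds of the string for q = b.

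Each round for q = b has (1 − a/b)m + O(1) empty positions, and the same number of missing pools. Fill its empty positions in junction rows first, using missing pools that do not yet occur in any junction row. Then insert the other missing pools arbitrarily.

All rounds are now permutations, and all entries in junction rows are distinct. Every other row lies within one round for q = b, so its entries are distinct too. □

### Characterization of feasible menus

The *q-strata* are the intervals [(i−1)/q, i/q) for 1 ≤ i ≤ q. A *nested stratified sample* for S is a family of random sets Z_q ⊂ [0, 1), increasing with q ∈ S, such that Z_q has exactly one point in each q-stratum and this point is uniform on the stratum.

Only finitely much information matters here. Divide [0, 1) into D = lcm(S) equal cells. A *pattern* is an increasing family of sets of cells, whose member for q has one cell in each q-stratum. A sample exists exactly when some distribution on patterns puts each cell in the member for q with probability q/D. Indeed, a sample determines such a distribution, and conversely one places a uniform point in each chosen cell. This is a linear program with rational coefficients.

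**Theorem 4.** *The following are equivalent for a menu S.*

1. *S is served for infinitely many m.*
2. *S has a nested stratified sample.*
3. *S is served for all sufficiently large multiples of some positive integer.*

*Proof of Theorem 4.* Clearly 3 implies 1.

Assume 1, and identify row t ≤ m of a table with the interval [(t−1)/m, t/m). Discard the O(1) pools that occur in rows ⌈lm/D⌉ for 1 ≤ l ≤ D. In the first q columns, a remaining pool occurs at most i times up to row ⌊im/q⌋ and at least i times up to row ⌈im/q⌉. These two counts are equal, so the pool occurs once in each q-stratum. Its occurrences thus form a pattern.

Each cell belongs to the member for q in a fraction q/D + O(1/m) of these patterns. A limit point of their empirical distributions gives 2.

Assume 2, and take a rational solution of the linear program. Let m be a multiple of D and of all its denominators, and assign patterns to the pools in these proportions. For consecutive a < b in {0} ∪ S, exactly (b−a)m/D pools acquire a given cell when q passes from a to b. Write them in columns a+1, …, b of the m/D rows of that cell.

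The rows have distinct entries, and each q-stratum contains every pool once in its first q columns. There are no junction rows, so Theorem 1 gives 3. □

**Theorem 5.** *A menu is feasible if each of its elements is at least twice the previous one. Any three elements a < b < c of a feasible menu satisfy (1).*

The argument for (1) generalizes the four-column obstruction of Adams and Segal-Halevi¹⁰. Since c/a > b/a + c/b − 1, inequality (1) implies c > 2a. A feasible subset of [Q] therefore has at most 2 log₂ Q + 2 elements, while the powers of two give more than log₂ Q.

*Proof of Theorem 5.* For the first claim, we construct a sample in which the points of Z_q are at least 1/(2q) apart. For the smallest q, take a uniformly shifted grid.

Suppose Z_a has been constructed, and let b ≥ 2a be the next element of S. The points of Z_a lie in distinct b-strata. Rescale so that these strata have length 1. Then Z_a has constant intensity ρ = a/b ≤ 1/2.

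Fill the empty strata from left to right, maintaining that each processed stratum holds a uniform point. Identify the current stratum with [0, 1), and let E be the event that it contains no point of Z_a. Then P(E) = 1 − ρ ≥ 1/2.

A new point must be at distance at least 1/2 from the point in the previous stratum, and from any point of Z_a in the next. This restricts it to an interval [λ, 1 − λ′] with λ, λ′ ∈ [0, 1/2]. Both neighbouring points have intensity at most 1. Hence, for 0 ≤ x ≤ 1/2,

$$P(\lambda>x\mid E)\le\frac{1/2-x}{P(E)}\le 1-2x,$$

and the same bound holds for λ′.

Given E, both λ and λ′ are thus stochastically dominated by the uniform distribution on [0, 1/2]. Using extra randomness, choose ξ ≥ λ and ξ′ ≥ λ′, each with that conditional distribution. Insert ξ or 1 − ξ′ according to a fair coin.

The new point lies in the allowed interval and is uniform given E. The point of the stratum therefore has density ρ + (1 − ρ) = 1. This completes the induction, and Theorem 4 gives feasibility.

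For the second claim, we may assume c < 2b. Let x and y be the smallest points of Z_a and Z_b, and let E = {x ≥ 1/b}. Then P(E) = 1 − a/b, and y = x outside E. The subevents

$$E_1=E\cap\{y\ge 1/c\},\qquad E_2=E\cap\{x<2/c\}$$

are disjoint, since otherwise Z_c would have two points in [1/c, 2/c).

We have P(E₁) = (b−a)(1/b − 1/c) > 0. Thus E₂ is not all of E, which forces 2/c < 1/a and P(E₂) = a(2/c − 1/b). Now P(E₁) + P(E₂) ≤ P(E) rearranges to (1). □

### Logarithmic imbalance for all q ≤ Q

The *imbalance* of a table is the largest difference between two pool counts in any of its corners.

**Theorem 6.** *There are absolute constants c, C > 0 such that the following hold for every Q ≥ 2.*

1. *For all sufficiently large m, some table with Q columns has balanced combinations in every corner and imbalance at most C log Q.*
2. *For all m ≥ Q, every table with Q columns has imbalance at least c log Q.*

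The lower bound applies Halász's proof¹⁴ of Schmidt's discrepancy theorem¹³ to a pool chosen by averaging. Schmidt's theorem has been used in a similar way for disk allocation¹⁵. We give the argument in full to obtain a one-sided bound.

*Proof of Theorem 6.* **Upper bound.** We apply Proposition 2 with S = [Q]. For q ≥ 2, each N_q is an integer multiple of m(m−1)/Q!, which exceeds m. So a page is cut in at most one place, say after its row n. Let d be the denominator of n/m in lowest terms, and put d = 1 for uncut pages. Then d divides m, and d divides every q whose block ends there. In particular, d ≤ Q.

Let φ(0), φ(1), … be the binary van der Corput sequence. For k ≤ Q, any arc of ℝ/ℤ of length θ contains kθ + O(log Q) of its first k terms¹⁶. Let π(i) ∈ {0, …, d−1} be the rank of φ(i) among φ(0), …, φ(d−1). For 0 ≤ i < d, let column kd + i + 1 of the template contain, in row t, the pool

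$$t+\pi(i)\,m/d+\lfloor\varphi(k)\,m/d\rfloor \pmod m .$$

The shifts of different columns are at circular distance at least m/(2Q²) − 1. Divide each of the d successive groups of m/d rows into 8Q² nearly equal windows. No pool repeats in a window, so this is a 16Q³-template.

For fixed k, the d shifts form a coset of (m/d)ℤ in ℤ_m. Any corner with a multiple of m/d rows and a multiple of d columns therefore uses all pools equally often. Thus (A) and (B) hold, and Proposition 2 gives balanced combinations.

It remains to count a given pool in an n × q corner of a template. Each complete group of d columns contains it ⌊nd/m⌋ times, and once more when φ(k) lies in a fixed arc whose length is the fractional part of nd/m. Summing over k gives the proportional count with error O(log Q).

In the last, incomplete group, the pool occurs when π(i) lies in a cyclic interval of nd/m + O(1) ranks. These ranks correspond to an arc of φ-values of length n/m + O((log Q)/d), so the error is again O(log Q). The total count is nq/m + O(log Q). Shuffling within windows changes a count by at most one, which proves part 1.

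**Lower bound.** Consider the first m rows. If a pool occurs there more than 2Q times, the imbalance exceeds Q. Otherwise, we show that some pool has, in some n × q corner with 0 ≤ n ≤ m and 0 ≤ q ≤ Q, a count of at most

$$\frac{nq}{m}+2-\frac{\log_2Q}{3072}. \tag{4}$$

Represent the entry in row t and column j by the point (t/m, j/Q). For a pool, let F(x, y) be the number of its points in [0, x] × [0, y], minus Qxy. The sum of these functions over all pools is ⌊mx⌋⌊Qy⌋ − mQxy ≤ 0. We can therefore choose a pool with ∫F ≤ 0.

Choose r with 4Q ≤ 2^r < 8Q. For a rectangle R, let h_R equal +1 on its lower-left and upper-right quarters, −1 on its other two quarters, and 0 elsewhere. If no point of the pool lies in the interior of R, then $\int Fh_R=-Q|R|^2/16$.

For 0 ≤ j ≤ r, let f_j be the sum of h_R over all such empty dyadic rectangles of size $2^{-j}\times2^{j-r}$. At least half of the rectangles of this size are empty, so $\int Ff_j\le -Q2^{-r}/32$.

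Consider a product of two or more distinct f_j whose extreme indices differ by g. It is a signed sum of functions h_R over disjoint empty rectangles of area $2^{-r-g}$. It therefore has integral zero, and its integral against F is at most $Q2^{-r-g}/16$ in absolute value. Hence $\Psi=\prod_j(1+f_j/4)$ is a probability density, and

$$\int F\Psi\le (r+1)\,Q2^{-r}\Big(-\frac1{128}+\frac1{16}\sum_{g\ge1}\frac1{16}\Big(\frac54\Big)^{g-1}2^{-g}\Big)=-\frac{(r+1)Q2^{-r}}{384}\le-\frac{r+1}{3072}.$$

So F(x, y) ≤ −(r+1)/3072 at some point. Taking n = ⌊mx⌋ and q = ⌊Qy⌋ gives (4), because Qxy ≤ nq/m + 2. The imbalance is also always at least 1, and part 2 follows. □

The proof of (4) does not use the distinctness of entries within rows. With Q = m, it applies to any sequence of m permutations of [m], written as columns. In a c-balanced sequence in the sense of Adams and Segal-Halevi¹⁰, the j-th occurrence of each symbol in the first q columns lies in a row numbered at most (j + c − 1)m/q + 1. Every corner count is then at least nq/m − c. By (4), c ≥ (log₂ m)/3072 − 2, so no constant c works for all m.
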